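# Tight bounds for covering by separable quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a point of a compact convex set $Q$ that satisfies $m$ covering constraints to within a factor $1-\epsilon$, given that some point satisfies them exactly. Each constraint has at most $K$ terms, and each term lies between $0$ and $\rho\ge1$ times the right-hand side. Bienstock and Iyengar solve such problems by separable convex quadratic programs posed over the downward closure of $Q$. We ask what is lost if the programs must be posed over $Q$ itself.

We show that $O(\epsilon^{-1}\sqrt{K\rho}\,\log(2mK\rho))$ programs over $Q$ suffice. This is optimal up to a constant factor when $K\ge2$, $\epsilon\le1/3$, $K\rho$ exceeds an absolute constant, and $m$ exceeds a fixed power of $K\rho/\epsilon$. The lower bound allows randomization, upper (but not lower) bounds on the variables, and all separable convex objectives with convex derivatives. In contrast, for $K\ge2$ only $O(\epsilon^{-1}\log K\log 2m)$ quadratic programs are needed over the downward closure, taken with one variable per term.

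## 1 Covering problems

A typical instance of the problems studied here is the following supply problem. There are $K$ plants and $m$ periods, and $x_{ij}$ is the output of plant $j$ in period $i$, measured as a fraction of that period's demand. The feasible schedules form a compact convex set $Q\subseteq\mathbf R^n_+$, where $n=mK$. We want to serve the worst period as well as possible:

$$\mu^*\doteq\max_{x\in Q}\mu(x),\qquad \mu(x)\doteq\min_{1\le i\le m}\sum_{j=1}^K x_{ij}.$$

Any covering problem $\max_x\min_i a_i^Tx$ with nonnegative data and at most $K$ nonzeros per row can be written in this form. As in [1], one introduces a variable for each term $a_{ij}x_j$. Short rows are padded with variables fixed at zero. A separable convex quadratic program in the new variables is then a program of the same kind in the old ones.

Scaling and a search over the optimal value reduce the optimization problem to the following one, for which all our results are stated.

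**Cover$(m,K,\rho,\epsilon)$.** Let $\rho\ge1$ and $\epsilon\in(0,1)$. Given a compact convex set $Q\subseteq[0,\rho]^n$ with $\mu^*\ge1$, find $x\in Q$ with $\mu(x)\ge1-\epsilon$.

A decomposition method learns about $Q$ only by submitting subproblems to a solver, which returns an optimal solution to each. We assume exact arithmetic and count the subproblems.

The subproblems of Bienstock and Iyengar [1] are separable convex quadratic programs. For packing, they are posed over $Q$ with upper bounds on the variables. For covering, they are posed over a different set, the downward closure

$$C\doteq\{x\in[0,1]^n:\ x\le x'\text{ for some }x'\in Q\},$$

denoted $C(\mu_u)$ in [1]. In the supply problem, passing to $C$ lets a plant discard output at no charge. This requires a different solver: a quadratic objective over $C$ corresponds to a piecewise-quadratic objective over $Q$.

Section 5.3 of [1] explains why the analysis given there breaks down without $C$. It does not say whether another algorithm could do without it. This is the question we address: how many quadratic programs over $Q$ does covering require?

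### 1.1 Modern results

The case of linear subproblems is well understood. The *width* of our problem, the largest value of a row on $Q$, is at most $K\rho$. Following Plotkin, Shmoys and Tardos [11], Young [14] showed that $O(\epsilon^{-2}K\rho\log m)$ linear programs over $Q$ suffice. Klein and Young [9] proved a matching lower bound for large $m$. Grigoriadis and Khachiyan [7] studied how restricting the blocks changes the number of iterations for packing.

Bienstock and Iyengar reduced the dependence on $\epsilon$ to $\epsilon^{-1}$, with an iteration bound of the form $O^*(\epsilon^{-1}\sqrt{Kn})$. Sherman's area-convexity method [12] removed the polynomial dependence on dimension from bounds of this kind. See [8] for its quadratic version, [2] for mixed packing and covering, and [3] for its use with a solver over a convex set. Its iteration count is proportional to the width. In our setting this gives $O^*(\epsilon^{-1}K\rho)$ programs over $Q$, or $O^*(\epsilon^{-1}K)$ programs over $C$. For packing with upper bounds it gives $O^*(\epsilon^{-1}K)$.

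Recently, Diakonikolas and Kornowski [5] solved explicitly given packing and covering programs with $O^*(\epsilon^{-1})$ matrix-vector products, independently of the width. They also report concurrent work on packing. Their setting is the one in which the original variables range over a simplex.

### 1.2 New results

We show that Cover$(m,K,\rho,\epsilon)$ can be solved with

$$O\big(\epsilon^{-1}\sqrt{K\rho}\,\log(2mK\rho)\big)$$

separable convex quadratic programs over $Q$.

Our main result is a matching lower bound. Suppose that $K\ge2$, $K\rho\ge2^{12}$, $\epsilon\le1/3$, and that $m$ is at least a fixed power of $K\rho/\epsilon$. Then every method, deterministic or randomized, needs

$$\Omega\big(\epsilon^{-1}\sqrt{K\rho}\,\log m\big)$$

subproblems in the worst case. The method may impose upper bounds on the variables, and it may use any separable convex objective whose terms have convex derivatives. The same bound holds for the number of rounds if $m$ subproblems are solved in each round.

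Finally, we show that for $K\ge2$,

$$O\big(\epsilon^{-1}\log K\log 2m\big)$$

separable convex quadratic programs over $C$ suffice. Thus the closure removes $\rho$ altogether and replaces $\sqrt K$ by $\log K$.

The three results are proved in Sections 2, 3 and 4, respectively.

### 1.3 Comparison with previous results

Over $Q$, we improve the bound obtained from area convexity by a factor of $\sqrt{K\rho}$. Over $C$, we improve it by a factor of $K$, up to logarithms. The latter bound has the same order as that of [5], up to logarithms, but holds for an arbitrary compact convex set. Reweighted least-squares methods such as [6] also solve separable quadratic programs, but their iteration bounds are polynomial in the dimension.

The lower bound in [9] concerns linear subproblems, and the one in [5] concerns matrix-vector products. Ours follows the general plan of Nemirovski [10], also used in [4, 13]: a random instance is built in levels, and small offsets ensure that each round reveals only one level. The additional difficulty here is that the algorithm chooses the curvature in every coordinate, and the instance must be hard even though it is easy over $C$.

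Our lower bound shows that no method using these subproblems over $Q$ can be both independent of the width and polylogarithmic in $m$. It does not exclude width-independent bounds that are polynomial in $m$.

### 1.4 Notation

We write $x_i\in\mathbf R^K$ for the variables of row $i$, and $\delta(x_i)\doteq\sum_jx_{ij}-1$ for the surplus of that row. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $y^+$ is the coordinatewise positive part of $y$. The notation $O^*(\,)$ hides polylogarithmic factors. All other symbols are local to their sections.

## 2 Quadratic programs over $Q$

**Theorem 1** *Algorithm Direct solves* Cover$(m,K,\rho,\epsilon)$ *with $\lceil32\,\epsilon^{-1}\sqrt{K\rho}\,\ln(2mK\rho)\rceil$ separable convex quadratic programs over $Q$.*

Let $v(x_i)$ denote the component of $x_i$ orthogonal to $\mathbf 1$. For each row the algorithm keeps a weight $y_i$ and a center $z_i\in\mathbf R^K$ orthogonal to $\mathbf 1$. The idea of scaling a row's quadratic term by its multiplicative weight comes from [12, 8].

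> **Algorithm Direct**
>
> **Input:** $c=1/(1024\rho)$, $\ \alpha=\sqrt{c/K}$, $\ T=\lceil\ln(2mK\rho)/(\alpha\epsilon)\rceil$
>
> **set** $y_i\leftarrow1$ and $z_i\leftarrow0$ for all $i$
>
> **repeat** $T$ times
>
> 1. $\lambda_i\leftarrow\alpha\big(1-c\min\{\|z_i\|,3\}^2\big)$ for all $i$
> 2. $x\leftarrow\operatorname{argmin}_{x\in Q}\sum_iy_i\big[-\lambda_i\delta(x_i)+\alpha^2\delta(x_i)^2+c\|v(x_i)-z_i\|^2\big]$
> 3. $s_i\leftarrow\alpha\delta(x_i)$ and $y_i\leftarrow e^{-s_i}y_i$ for all $i$
> 4. for all $i$: **if** $\|v(x_i)\|\le3$ and $s_i\le1$, **set** $z_i\leftarrow e^{s_i}v(x_i)$; **else set** $z_i\leftarrow v(x_i)$
>
> **return** the average of the $T$ points $x$

The last two terms in step 2 add up to $c\|x_i-z_i-\mathbf 1/K\|^2$, so the objective is separable.

Fix $x^*\in Q$ with $\mu(x^*)\ge1$. For a given row, whose index we drop, put $a=\delta(x_i^*)$ and $v^*=v(x^*_i)$. Since $0\le x^*\le\rho\mathbf 1$,

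$$0\le a\le K\rho-1,\qquad\|v^*\|\le1+a,\qquad c\|v^*\|^2\le\frac{1+a}{1024}.\tag{1}$$

Define

$$N(z)\doteq\|z\|^2-2\langle z,v^*\rangle\ \ge-\|v^*\|^2,\qquad\psi(z)\doteq1+\frac a4+cN(z).$$

The next lemma is proved in Section 2.1.

**Lemma 2** *Consider one row in one iteration. Let $\delta=\delta(x_i)$ and $v=v(x_i)$, and let $z$ and $z'$ be the old and new centers. Then*

$$e^{-\alpha\delta}\psi(z')\le\psi(z)+\Gamma,\qquad\Gamma\doteq(\lambda-2\alpha^2\delta)(a-\delta)+2c\langle v-z,v-v^*\rangle.$$

**Proof of Theorem 1:** The derivative of the objective in step 2, at $x$ and in the direction $x^*-x$, equals $-\sum_iy_i\Gamma_i$. It is nonnegative because $x$ is optimal. By Lemma 2, the potential $\sum_iy_i\psi_i(z_i)$ therefore never increases.

By (1), the potential starts at no more than $mK\rho$, and $\psi_i\ge1/2$ everywhere. Hence $y_i\le2mK\rho$ at termination. If $\bar x$ is the output, the final weight is $y_i=e^{-\alpha T\delta(\bar x_i)}$. Thus $\delta(\bar x_i)\ge-\epsilon$ for every $i$. ∎

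### 2.1 Proof of Lemma 2

Put $s=\alpha\delta$. Note that $s\ge-\alpha$, $\ \alpha\le1/32$, and $\alpha/2\le\lambda\le\alpha$. Since $2\langle v-z,v-v^*\rangle=\|v-z\|^2+N(v)-N(z)$, we must show that

$$e^{-s}\psi(z')-\psi(v)\ \le\ c\|v-z\|^2+(\lambda-2\alpha s)a-\lambda\delta+2s^2.\tag{2}$$

**(a)** Suppose that $\|v\|\le3$ and $s\le1$, so that $z'=e^sv$. The left side of (2) equals

$$(e^{-s}-1)(1+a/4)+c(e^s-1)\|v\|^2.$$

We first compare the coefficients of $a$. If $s\le0$, then $(e^{-s}-1)/4\le\alpha/2\le\lambda$. If $0\le s\le1$, then $(e^{-s}-1)/4\le-s/8\le-2\alpha s$. In both cases $(e^{-s}-1)/4\le\lambda-2\alpha s$.

For the remaining terms let $\nu=\min\{\|z\|,3\}$. Then $\lambda\delta=s(1-c\nu^2)$ and $\big|\|v\|^2-\nu^2\big|\le6\|v-z\|$. Using $e^{\pm s}\le1\pm s+s^2$, we obtain

$$\begin{aligned}e^{-s}-1+c(e^s-1)\|v\|^2+\lambda\delta&\le(1+9c)s^2+cs(\|v\|^2-\nu^2)\\&\le(1+18c)s^2+c\|v-z\|^2.\end{aligned}$$

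Since $18c\le1$, this proves (2).

**(b)** Otherwise $z'=v$. Here $s>0$, because $\|v\|\le1+\delta$. Let $\phi=1-e^{-s}$. We have $\phi\ge s-s^2/2$, $\ \lambda\delta\le s$ and $\lambda a\ge0$. Hence (2) follows from

$$\phi\,\big(a/4+cN(v)\big)+\tfrac32s^2\ \ge\ 2\alpha sa.\tag{3}$$

Suppose first that $s\le1$, so that $\|v\|>3$ and $\phi\ge s/2$. If $a\le1/2$, then $\|v\|\ge2\|v^*\|$ and so $N(v)\ge0$. If $a>1/2$, then (1) gives $cN(v)\ge-a/8$. Either way, the left side of (3) is at least $sa/16\ge2\alpha sa$.

Suppose now that $s>1$, so that $1/2\le\phi\le1$. By (1), $a/4+cN(v)\ge a/8-1/1024$, and also $\alpha^2a\le1/1024$. The left side of (3) is therefore at least

$$a/16+s^2\ \ge\ \alpha^2a^2+s^2\ \ge\ 2\alpha sa.\qquad∎$$

## 3 A lower bound for subproblems over $Q$

Call an objective $f(x)=\sum_{i,j}f_{ij}(x_{ij})$ *admissible* if each $f_{ij}:\mathbf R\to\mathbf R$ is convex and differentiable, and $f'_{ij}$ is convex. An *admissible subproblem* has the form

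$$\min\{f(x):\ x\in Q,\ x\le\bar u\},$$

where $f$ is admissible and $\bar u\in[0,\infty]^n$. This includes all linear and separable convex quadratic programs over $Q$, with or without upper bounds. It also includes the increasing exponential penalties used for packing.

A *round* consists of at most $m$ admissible subproblems, chosen on the basis of earlier rounds. Computation between rounds is unrestricted.

**Theorem 3** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge2$, $\rho\ge1$, $K\rho\ge2^{12}$, $0<\epsilon\le1/3$ and $m\ge(K\rho/\epsilon)^{C_0}$. Consider a randomized algorithm that uses at most $c_0\,\epsilon^{-1}\sqrt{K\rho}\,\ln m$ rounds. Then there is an instance of* Cover$(m,K,\rho,\epsilon)$*, and an exact solver for it, on which the algorithm succeeds with probability at most $1/4$.*

The choice of solver matters only when a subproblem has more than one optimal solution.

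### 3.1 The instance

The set $Q$ is built from a sequence of random levels, of which only the last covers every row. Each earlier level offers *baits*, which are optional surpluses on a few rows. It also contains *spikes*, which are large compulsory values on a few variables. All later levels contain these spikes at twice the height.

An objective with little curvature values the baits at least as much as anything the later levels offer. An objective with enough curvature to discount the baits penalizes the spikes, and so it also avoids the later levels.

**Parameters.** Let

$$k=K-1,\qquad H=\frac\rho2,\qquad S=\Big\lfloor\frac1{3\epsilon}\Big\rfloor,\qquad p_A=\frac4{\sqrt{kH}},\qquad p_D=\frac{p_A}S,$$

$$\gamma=\frac{p_A}{8S^3},\qquad L=\Big\lfloor\frac{\ln m}{32p_A}\Big\rfloor,\qquad T=SL.$$

Since $kH\ge K\rho/4$, we have $p_A\le1/8$. With each *rate* $p\in\{p_A,p_D\}$ we associate the numbers

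$$h=\frac{pH}4,\qquad g=ph,\qquad\beta=\frac{p^3H}{16},\qquad\text{so that}\quad pg=4\beta\quad\text{and}\quad\frac{\beta H}h=g.\tag{4}$$

A subscript $A$ or $D$ indicates the rate when needed. In particular $g_A=4/k$, $\ \beta_A=p_A/k$ and $\beta_D=2\gamma g_A$. Finally, let

$$M=\frac{H^2}{h_D},\qquad r=\frac{32kM^2(T+1)\ln m}{\beta_D},\qquad r_t=r\Big(2-\frac t{T+1}\Big).$$

Observe that $r\le(K\rho/\epsilon)^{O(1)}\ln^2m$. Hence, if $C_0$ is large enough,

$$\gamma m^{3/4}\ge32Kr^2S^2,\qquad T-1=\Omega\big(\epsilon^{-1}\sqrt{K\rho}\,\ln m\big).\tag{5}$$

In particular, $K\le m$ and $H,T\le r\le m$.

**Histories.** The rows evolve independently during steps $1,\dots,T$, which are divided into $S$ *stages* of $L$ consecutive steps.

Every row starts out *dormant*. Just before each stage, every dormant row becomes *active* with probability $\gamma$. Dormant and active rows are called *alive*, and their rates are $p_D$ and $p_A$, respectively.

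At each step, an alive row of rate $p$ receives at most one *event*:

- a bait, with probability $p$;
- a spike at $j$, with probability $p^3/16$ for each $j=1,\dots,k$.

These probabilities add up to at most $3p$, since $kp^2/16\le1/H\le2$. A row that receives an event becomes *finished*. At the end of a stage, all rows that are still active also become finished.

**Levels.** For $1\le t\le T+1$ we define a compulsory vector $b^t$ and an optional vector $v^t$. For $j\le k$, let

$$b^t_{ij}=\begin{cases}H&\text{if row $i$ receives a spike at $j$ in step $t$,}\\2H&\text{if it received a spike at $j$ in an earlier step,}\\0&\text{otherwise,}\end{cases}$$

$$v^t_{ij}=\begin{cases}h&\text{if row $i$ receives a bait in step $t$,}\\1/k&\text{if it was activated, and finished before step $t$ without a spike,}\\0&\text{otherwise.}\end{cases}$$

Here $h$ corresponds to the row's rate, and there are no events at step $T+1$. For the last variable of the row, $b^t_{iK}=0$. We put $v^t_{iK}=1$ if the row has not been activated by step $t$, and $v^t_{iK}=0$ otherwise.

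Set $b^0=v^0=0$, and for $0\le t\le T+1$ define

$$P_t\doteq\{b^t+w+u:\ 0\le w\le v^t,\ u\ge0,\ \|u\|\le r_t\},\qquad D_t\doteq\operatorname{conv}(P_0\cup\dots\cup P_t).$$

The instance is $Q\doteq D_{T+1}\cap[0,\rho]^n$. The set $D_t$ depends only on the history through step $t$. Since $0\in D_0$, every admissible subproblem is feasible.

We need two properties of this construction. They are proved in Appendix A.1 and Section 3.2, respectively.

**Lemma 4** *We always have $\mu^*\ge1$. With probability at least $7/8$, every $x\in D_T$ has $\mu(x)<1-\epsilon$.*

**Lemma 5** *Let $1\le t\le T$, and consider an admissible subproblem determined by the history through step $t-1$. With probability at least $1-1/(8m^2)$, it has an optimal solution in $D_t$.*

**Proof of Theorem 3:** The solver finds the least $t$ for which $D_t$ contains an optimal solution. It returns the optimal solution of least norm in that set.

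Fix the random bits of an algorithm that uses at most $T-1$ rounds, and let $\hat x$ be its output. Append, as round $T$, the subproblem $\min\{\|x-\hat x\|^2:x\in Q\}$.

Consider a simulated run in which round $t$ is answered by the same rule, but with $D_t\cap[0,\rho]^n$ in place of $Q$. In this run, the subproblems of round $t$ depend only on the history through step $t-1$. There are at most $mT\le m^2$ subproblems. By Lemma 5, with probability at least $7/8$ each of them has an optimal solution over $Q$ in the corresponding $D_t$.

In that event the simulated answers are the true ones, and by induction the two runs coincide. If $\hat x\in Q$, it is the unique optimal solution of the last subproblem, so $\hat x\in D_T$. By Lemma 4, the algorithm succeeds with probability at most $1/4$.

Averaging over the random bits gives a fixed $Q$ with the same bound, and (5) completes the proof. ∎

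### 3.2 Proof of Lemma 5

Condition on everything that precedes the events of step $t$, including activations. This fixes the subproblem, the set of alive rows and their rates. The rows remain independent.

It suffices to prove that for each fixed admissible $f$, with probability at least $1-1/(8m^2)$,

$$\min_{D_t}f=\min_{D_{T+1}}f.\tag{6}$$

Indeed, apply this to the admissible objectives

$$f(x)+\nu\sum_{i,j}\big((x_{ij}-\min\{\bar u_{ij},\rho\})^+\big)^2,\qquad\nu=1,2,\dots$$

By Fatou's lemma, with at least the same probability (6) holds for infinitely many $\nu$. By compactness, the two sides converge as $\nu\to\infty$ to the corresponding minima subject to $x\le\bar u$ and $x\le\rho\mathbf 1$.

**Prices.** Let $x$ minimize $f$ over $D_t$, and let $y=-\nabla f(x)$. Then $x$ maximizes $\langle y,\cdot\rangle$ over $D_t$. The maximum of $\langle y,\cdot\rangle$ over $P_s$ is

$$\Lambda_s(y)=\langle y,b^s\rangle+\langle y^+,v^s\rangle+r_s\|y^+\|.$$

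Thus (6) holds if $\Lambda_s(y)\le\Lambda_t(y)$ for all $s>t$. This is clear when $y^+=0$, because $b^s\ge b^t$. Assume from now on that $y^+\neq0$.

Write $x=\sum_{s\le t}\theta_sx^s$ as a convex combination in which $x^s$ maximizes $\langle y,\cdot\rangle$ over $P_s$. Necessarily $x^s=b^s+w^s+r_sy^+/\|y^+\|$, where $w^s_{ij}=v^s_{ij}$ whenever $y_{ij}>0$. Put

$$\theta=\theta_t,\qquad\tau=\frac{\sum_s\theta_sr_s}{\|y^+\|},\qquad\pi=\tau y.$$

Then $r\le\|\pi^+\|\le2r$. If row $i$ is alive at step $t$ and $j\le k$, then $b^s_{ij}=v^s_{ij}=0$ for $s<t$. Hence

$$x_{ij}=\theta(b^t_{ij}+w^t_{ij})+\pi_{ij}^+.\tag{7}$$

For such a variable, let $\omega_{ij}(z)$ be the unique solution of

$$\omega=-\tau f'_{ij}(z+\omega).$$

The map $z\mapsto z+\omega_{ij}(z)$ is the inverse of the increasing convex map $\xi\mapsto\xi+\tau f_{ij}'(\xi)$. Consequently $\omega_{ij}$ is concave, nonincreasing and 1-Lipschitz. Moreover, $\omega_{ij}(z)$ has the sign of $-f'_{ij}(z)$, and $\omega_{ij}(z)^+$ is nondecreasing in $\tau$.

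We claim that for $z=\theta(b^t_{ij}+v^t_{ij})$,

$$\pi_{ij}^+=\omega_{ij}(z)^+,\qquad\text{and}\qquad\pi_{ij}\le\omega_{ij}(z)\ \text{ if }v^t_{ij}=0.\tag{8}$$

If $\pi_{ij}>0$, then (7) reads $x_{ij}=z+\pi_{ij}$, so $\pi_{ij}=\omega_{ij}(z)$. If $\pi_{ij}\le0$, then $x_{ij}\le z$. It follows that $f'_{ij}(z)\ge f'_{ij}(x_{ij})\ge0$, and so $\omega_{ij}(z)\le0$. If in addition $v^t_{ij}=0$, then $x_{ij}=z\ge z+\omega_{ij}(z)$, and the monotonicity of $f'_{ij}$ gives $\pi_{ij}\le\omega_{ij}(z)$. This proves (8).

Now define

$$a_{ij}\doteq\omega_{ij}(0)^+,\qquad d_{ij}\doteq\omega_{ij}(\theta h)^+.$$

By (8) and the Lipschitz property, $0\le d_{ij}\le a_{ij}\le2r+H\le3r$. We also have

$$\omega_{ij}(\theta H)\le a_{ij}-\frac Hh(a_{ij}-d_{ij}).\tag{9}$$

If $a_{ij}>0$, this follows from concavity, since $H\ge h$. If $a_{ij}=0$, it follows from monotonicity.

The pair $(a,d)$ depends on the events of step $t$ only through the two numbers $\theta$ and $\tau$. Let $\mathcal A$ be the set of all pairs $(a,d)$ with $a\le3r\mathbf 1$ that arise from some $\theta\in[0,1]$ and $\tau>0$. This set is fixed by our conditioning.

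**Comparing two levels.** For $s>t$,

$$\Lambda_s(\pi)-\Lambda_t(\pi)\le\langle\pi,b^s-b^t\rangle+\langle\pi^+,v^s-v^t\rangle-\frac{r^2}{T+1}.\tag{10}$$

The variables $x_{iK}$, and the rows finished before step $t$, contribute at most zero to the inner products. By (8) and (9), an alive row $i$ contributes at most

$$X_i^s(a,d)\doteq\begin{cases}\sum_{j\le k}(v^s_{ij}a_{ij}-hd_{ij})&\text{if it receives a bait in step $t$,}\\[2pt]Ha_{ij}-\frac{H^2}h(a_{ij}-d_{ij})&\text{if it receives a spike at $j$ in step $t$,}\\[2pt]\sum_{j\le k}(b^s_{ij}+v^s_{ij})a_{ij}&\text{if it receives no event in step $t$.}\end{cases}$$

The parameters in (4) were chosen so that $d$ cancels from the expectation of $X_i^s$.

**Lemma 6** *For fixed vectors $0\le d\le a$ and every $s>t$, we have $\mathbf E\,X_i^s(a,d)\le-\beta\sum_{j\le k}a_{ij}$.*

**Proof:** Fix $s$ and $j\le k$, and let $Y=b^s_{ij}+v^s_{ij}$. Suppose the row is alive with rate $p$ at a step $t'\le\min\{s,T\}$. We prove two statements by downward induction on $t'$:

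(i) the conditional expectation of $Y$ is at most $g+\beta$;

(ii) if $t'<s$, the outcomes with no spike in step $t'$ contribute at most $g-2\beta$ to this expectation.

If $t'=s$, the expectation is $ph+p^3H/16=g+\beta$. Now let $t'<s$.

For an active row, a bait contributes $p_A/k=\beta$. With probability at most $1-p$ there is no event. In that case the row either stays active, and (i) applies, or it finishes with $Y=1/k\le g$.

For a dormant row, a bait contributes nothing. Activation before the next step contributes at most $\gamma(g_A+\beta_A)\le\beta$. With probability at most $1-p$ the row stays dormant. In that case either (i) applies, or $t'=T$ and $Y=0$.

For either kind of row, the outcomes with no spike contribute at most

$$\beta+(1-p)(g+\beta)\le g+2\beta-pg=g-2\beta.$$

This is (ii). A spike at $j$ adds $2\beta$ and other spikes add nothing, which gives (i).

Applying (ii) with $t'=t$, and then (4), we get

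$$\mathbf E\,X_i^s\le\sum_{j\le k}\Big[(g-2\beta)a_{ij}-gd_{ij}+\beta a_{ij}-g(a_{ij}-d_{ij})\Big]=-\beta\sum_{j\le k}a_{ij}.\qquad∎$$

Since $\mathcal A$ is a two-parameter family, this negative drift yields a bound that holds uniformly over $\mathcal A$. The details are in Appendix A.2.

**Lemma 7** *With probability at least $1-1/(8m^2)$, we have $\sum_iX_i^s(a,d)\le r^2/(T+1)$ for all $s>t$ and all $(a,d)\in\mathcal A$. The sum is over the alive rows.*

Together with (10), this gives $\Lambda_s(\pi)\le\Lambda_t(\pi)$ for all $s>t$. Since $\pi$ is a positive multiple of $y$, (6) follows, and Lemma 5 is proved. ∎

### 3.3 Notes on the lower bound

The convexity of $f'_{ij}$ is used only in (9). It forces an objective that discounts a moderate surplus to penalize a large one. A function such as $((1-\xi)^+)^2$ discounts surplus without penalizing it. Quadratic programs over $C$ provide functions of exactly this type.

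Lower bounds on the variables are not admissible, and we do not know whether Theorem 3 remains true when they are allowed. Also, our set $Q$ is not a product of blocks, so the theorem makes no claim about that special case.

## 4 Quadratic programs over the downward closure

In this section we assume that the solver returns, with each $x\in C$, a point of $Q$ that dominates it.

**Theorem 8** *Let $K\ge2$. For every $\rho$, Algorithm Closure solves* Cover$(m,K,\rho,\epsilon)$ *with $\lceil32\,\epsilon^{-1}\log_2K\,\ln(2m)\rceil$ separable convex quadratic programs over $C$.*

The algorithm keeps a weight $\sigma_{ij}$ for every variable. From these it derives a soft minimum $F_i$ for each row, and a guess $z_i$ at how the row's demand should be divided among its variables. The curvature $1/z_{ij}$ is that of an entropy term, as in [2, 3].

> **Algorithm Closure**
>
> **Input:** $q=\log_2K$, $\ \alpha=1/(32q)$, $\ T=\lceil\ln(2m)/(\alpha\epsilon)\rceil$
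>
> **set** $\sigma_{ij}\leftarrow1$ for all $i,j$
>
> **repeat** $T$ times
>
> 1. $F_i\leftarrow\big(\sum_j\sigma_{ij}^{-q}\big)^{-1/q}$ and $t_{ij}\leftarrow(F_i/\sigma_{ij})^q$
> 2. $Z_i\leftarrow\sum_jt_{ij}^{1+1/q}$ and $z_{ij}\leftarrow t_{ij}^{1+1/q}/Z_i$
> 3. $x\leftarrow\operatorname{argmin}_{x\in C}\sum_{i,j}\dfrac{F_i}{Z_i}\,\dfrac{(x_{ij}-2z_{ij})^2}{2z_{ij}}$
> 4. $\pi_{ij}\leftarrow\dfrac{F_i}{Z_i}\Big(2-\dfrac{x_{ij}}{z_{ij}}\Big)$
> 5. $\sigma_{ij}\leftarrow\sigma_{ij}+\alpha\big(\pi_{ij}-\langle\pi_i,x_i\rangle\big)$
>
> **return** the average of the points of $Q$ that dominate the $T$ points $x$

The next lemma is proved in Section 4.1.

**Lemma 9** *The weights remain positive, and each iteration multiplies $F_i$ by at least $e^{-\alpha\delta(x_i)}$.*

**Proof of Theorem 8:** Take a point of $Q$ that covers every row, and scale each of its rows down to have sum one. This gives a point $p\in C$.

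The vector $-\pi$ is the gradient of the objective in step 3 at $x$. Each iteration therefore changes $\langle\sigma,p\rangle$ by $\alpha\langle\pi,p-x\rangle\le0$. Consequently, at all times,

$$F_i\le\min_j\sigma_{ij}\le\langle\sigma_i,p_i\rangle\le\langle\sigma,p\rangle\le m.$$

Initially $F_i=K^{-1/q}=1/2$. By Lemma 9, the average $\bar x$ of the points $x$ satisfies $e^{-\alpha T\delta(\bar x_i)}\le2m$. Thus $\mu(\bar x)\ge1-\epsilon$, and the output dominates $\bar x$. ∎

### 4.1 Proof of Lemma 9

We drop the row index. Both $t$ and $z$ are probability vectors, and $Z\ge K^{-1/q}=1/2$ by convexity.

Since $C$ is downward closed, the minimizer in step 3 satisfies $x_j\le2z_j$. Hence $d_j\doteq x_j/z_j-1$ lies in $[-1,1]$. Let $V=\sum_jz_jd_j^2\in[0,1]$, and note that the row's surplus is $\delta=\sum_jz_jd_j$.

We have $\pi_j=(F/Z)(1-d_j)$ and $\langle\pi,x\rangle=(F/Z)(1-V)$. So step 5 multiplies $\sigma_j$ by $1+\xi_j$, where

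$$\xi_j=\frac\alpha Z\,t_j^{1/q}(V-d_j),\qquad|\xi_j|\le4\alpha=\frac1{8q}.$$

In particular, the weights stay positive. Moreover,

$$\sum_jt_j\xi_j=\alpha(V-\delta),\qquad\sum_jt_j\xi_j^2\le\frac{\alpha^2}Z\sum_jz_j(V-d_j)^2\le8\alpha^2V.$$

For $q\ge1$ and $|\xi|\le1/(8q)$, Taylor's theorem gives $(1+\xi)^{-q}\le1-q\xi+2q^2\xi^2$. The new value $F'$ therefore satisfies

$$(F'/F)^{-q}=\sum_jt_j(1+\xi_j)^{-q}\le1-q\alpha(V-\delta)+16q^2\alpha^2V\le1+q\alpha\delta\le e^{q\alpha\delta}.\qquad∎$$

**Remark:** Passing from $Q$ to $C$ both truncates the variables at one and permits discarding. Theorem 3 applies with $\rho=1$ and $K\ge2^{12}$, where there is nothing to truncate. In that case, for $\epsilon$ and $m$ as in Theorem 3, discarding alone saves a factor of $\Omega(\sqrt K/\log K)$ in the worst-case number of quadratic programs.

## References

[1] D. Bienstock and G. Iyengar. Faster approximation algorithms for packing and covering problems. CORC Report TR-2004-09, Columbia University, 2004. See also *SIAM J. Comput.* **35**:825–854, 2006.

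[2] D. Boob, S. Sawlani and D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. arXiv:1909.12387, 2019.

[3] L. Chen, A. Graur and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

[4] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

[5] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[6] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

[7] M.D. Grigoriadis and L.G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Math. Oper. Res.* **21**:321–340, 1996.

[8] A. Jambulapati, A. Sidford and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. *Proc. NeurIPS*, 2019.

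[9] P. Klein and N.E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* **44**:1154–1172, 2015.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10**:451–463, 1994.

[11] S. Plotkin, D.B. Shmoys and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* **20**:257–301, 1995.

[12] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *Proc. 49th ACM Symp. on Theory of Computing*, 452–460, 2017.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Proc. NIPS*, 2016.

[14] N.E. Young. Randomized rounding without solving the linear program. *Proc. 6th ACM-SIAM Symp. on Discrete Algorithms*, 170–178, 1995.

## A Appendix

We use the notation of Section 3.

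### A.1 Proof of Lemma 4

The entries of $b^{T+1}+v^{T+1}$ belong to $\{0,1/k,1,\rho\}$, so this point lies in $Q$. A row that was never activated is covered by its last variable. Any other row has either a spike of height $\rho\ge1$, or $k$ entries equal to $1/k$. Hence $\mu^*\ge1$.

Call a row *quiet* for a stage if it is activated for that stage and never receives an event. Since $1-3p\ge e^{-4p}$ for $p\le1/8$, this happens with probability at least

$$\gamma(1-3p_D)^T(1-3p_A)^L\ge\gamma e^{-8p_AL}\ge\gamma m^{-1/4}.$$

Let $J=16Kr^2S^2$. By (5), the expected number of quiet rows for a given stage is at least $2J$. By Chebyshev's inequality, there are fewer than $J$ with probability at most $2/J$. So with probability at least $1-2S/J\ge7/8$, every stage has at least $J$ quiet rows.

Assume this, and let $x\in D_T$. Write $x=\sum_{t\le T}\theta_t(b^t+w^t)+u$, where $\theta$ is a probability vector, $0\le w^t\le v^t$ and $\|u\|\le2r$. Counting level $0$ with the first stage, some stage has total weight at least $1/S$.

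Let row $i$ be quiet for that stage. Then $b^t_i=0$ for all $t$. The entries of $v^t_i$ add up to at most one for every $t$, and to zero for $t$ in that stage.

Among the quiet rows for the stage, one has $\|u_i\|\le2r/\sqrt J$. For this row,

$$\sum_jx_{ij}\le1-\frac1S+\frac{2r\sqrt K}{\sqrt J}=1-\frac1{2S}<1-\epsilon.\qquad∎$$

### A.2 Proof of Lemma 7

**A fixed pair.** Fix $s>t$ and $(a,d)\in\mathcal A$, and let $A_i=\sum_{j\le k}a_{ij}\le3kr$. Since $0\le d\le a$ and $M\ge\max\{\rho,H^2/h\}$, we have $|X_i^s|\le MA_i$.

Put $\kappa=\beta_D/(3krM^2)$, so that $|\kappa X_i^s|\le1$. By Lemma 6,

$$\mathbf E\,e^{\kappa X_i^s}\le1-\kappa\beta_DA_i+\kappa^2M^2A_i^2\le1.$$

The rows are independent, so Markov's inequality gives

$$\Pr\Big[\sum_iX_i^s(a,d)>\frac{10\ln m}\kappa\Big]\le m^{-10}.\tag{11}$$

**A net for $\mathcal A$.** Round $\theta$ down to a multiple of $1/\lceil nH\rceil$. This leaves $a$ unchanged and moves each $d_{ij}$ by at most $1/n$.

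For fixed $\theta$, the vector $(a,d)$ is coordinatewise nondecreasing in $\tau$, and on $\mathcal A$ its $\ell_1$-norm is at most $6nr$. Two such vectors whose norms have the same integer part are therefore within $\ell_1$-distance one.

It follows that $\mathcal A$ has a subset of size at most $(nH+2)(6nr+1)\le14m^6$ that comes within $\ell_1$-distance two of every point of $\mathcal A$.

**The union bound.** Apply (11) to every point of this subset and to each of the at most $m$ values of $s$. The total probability of failure is at most $14m^{-3}\le1/(8m^2)$.

The sum $\sum_iX_i^s$ is linear in $(a,d)$, with coefficients of absolute value at most $M$. Outside the failure event we therefore have, for all $s>t$ and all $(a,d)\in\mathcal A$,

$$\sum_iX_i^s(a,d)\le\frac{30krM^2\ln m}{\beta_D}+2M\le\frac{32krM^2\ln m}{\beta_D}=\frac{r^2}{T+1}.\qquad∎$$
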